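\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{condR}{Condition R}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Calibrated Bootstrap Inference on the Most Vulnerable Subgroup:\\ A Short Proof from a Single Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

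\begin{abstract}
Guo, Wei, Liu, Cai, Wu and Wang proposed a calibrated bootstrap for the largest subgroup treatment effect in a high-dimensional logistic regression. Their main theorem states that this bootstrap is consistent. We give a short, self-contained proof by (i) linearizing the estimator and its bootstrap version with one inequality for the logistic function, (ii) removing the non-maximal subgroups before any distribution function is considered, and (iii) applying one central limit theorem to the statistic together with two bootstrap replicates. The statement itself needs a correction, because two examples with two regressors satisfy the printed assumptions and violate the conclusion. We add a rate condition and, for the unconditional form of the theorem, make explicit that the asymptotic covariance is nonrandom. The original conclusion then holds for the original procedure, with arbitrary ties among the subgroups and without assuming that the selected models contain the true one.
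\end{abstract}

\section{Introduction}

\subsection{Motivation and objectives}

The largest of several estimated subgroup effects tends to overstate the largest true effect, and the ordinary bootstrap does not reproduce this winner's curse when subgroups are tied. Guo and He \cite{GH} resolved the problem for clinical trials by shifting each bootstrap coordinate before maximizing. For high-dimensional linear models, \cite{GWWW} combined that calibration with the repeated sample splitting (R-Split) estimator of \cite{WHX}. Guo et al.\ \cite{source} extended the combination to logistic regression in a study of statins and type II diabetes. Related splitting estimators for generalized linear models are analyzed in \cite{FL,VN}.

The guarantee behind that study is Theorem 1 of \cite{source}. Its proof derives a normal limit for R-Split and then a conditional normal limit for the bootstrap. It next compares the distribution functions of several maxima through truncation, Gaussian tail bounds and anti-concentration. We know of no other proof. General theory can shorten the last stage, because the calibrated statistic is a difference quotient of the maximum with step $n^{-r}$, of the kind studied in \cite{Dumbgen,HL,FS}. That theory, however, takes both limit theorems for the underlying estimator as its input.

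This paper has three objectives: (i) proving the theorem directly from the likelihood equations, with no conditional limit theorem for the bootstrap, (ii) showing where its hypotheses must be corrected, and (iii) verifying the added rate condition from primitive ones.

\subsection{Overview of methods and findings}

The main simplification is to treat the statistic and two bootstrap replicates as one vector. Given the covariates, their linear parts form a sum of independent vectors whose covariance is \emph{exactly} block diagonal, with three equal blocks. One application of the Lindeberg--Feller theorem makes the three statistics asymptotically independent and identically distributed, and Chebyshev's inequality gives bootstrap consistency. We need no law of large numbers for the bootstrap variance, no inverse of the asymptotic covariance, no Gaussian tail bound and no anti-concentration inequality. The whole proof is Appendix~\ref{app:proof}, and it uses no result of \cite{source}.

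The ingredients have clear precedents. The two-replicate device is due to Hoeffding \cite{Hoeffding}; see \cite{BK} for its use with the bootstrap. The split of the refitting error into over-fitting and under-fitting terms follows \cite{WHX,source}. The reduction to the maximal subgroups is the idea behind \cite{GH}, and the inequality for the logistic function is the self-concordance property used in \cite{Bach}. Bootstrap approximation of a conditional law is studied in general in \cite{CG,Kojevnikov}.

We do not prove the theorem word for word as printed, because in that form it is false.\footnote{All references to \cite{source} are to its arXiv version.} Its assumptions control only the linear part of the refitting error, and Example~\ref{ex:curv} shows that the quadratic part can survive. They also allow a random asymptotic variance, in which case the bootstrap estimates a conditional law (Example~\ref{ex:random}). Theorem~\ref{thm:main} therefore includes a rate condition, Condition R, and states when the conditioning can be dropped. Misprints and points of interpretation are listed in Section~\ref{sec:method} and Appendix~\ref{app:assumptions}.

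\section{Model setup}

We observe independent and identically distributed $(y_i,z_i,x_i)$, $i\le n$, from the model
\[
\P(y_i=1\mid z_i,x_i)=g(z_i\T\beta+x_i\T\gamma),\qquad g(t)=\frac{e^t}{1+e^t}.
\]
The vector $\beta\in\R^{p_1}$ holds the subgroup effects, and $\gamma\in\R^{p_2}$ has support $M_0$. The number $p_1$ is fixed, while $p=p_1+p_2\ge2$ and the law of the data may vary with $n$. Write $w_i=(z_i\T,x_i\T)\T$, $\theta=(\beta\T,\gamma\T)\T$ and
\[
\nu_i=y_i-g(w_i\T\theta),\qquad f_i=g'(w_i\T\theta).
\]
Given the covariates, the $\nu_i$ are independent, with mean $0$, variance $f_i$ and $|\nu_i|\le1$. The target is $\beta_{\max}=\max_j\beta_j$, and $H=\{j:\beta_j=\beta_{\max}\}$ is the set of most vulnerable subgroups.

\section{Methodology}\label{sec:method}

We recall the procedure of \cite{source}, writing $\ave_b$ for the average over the splits.

\begin{description}
\item[Step 1] (Repeated sample splitting) For $b=1,\dots,B_1$, draw a random subset $J_b\subset\{1,\dots,n\}$ of size $n_2$, and select a model $\hat M_b$ from the other $n_1=n-n_2$ observations. Let $v_{ib}=I_bw_i=(z_i\T,x_{i,\hat M_b}\T)\T$, where $I_b$ is the matrix that selects these coordinates. Let $\hat\theta_b$ maximize the logistic likelihood of $(y_i,v_{ib})_{i\in J_b}$. With $I_z$ selecting the first $p_1$ coordinates, set
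\[
\hat\beta_b=I_z\hat\theta_b,\qquad \tilde\beta=\ave_b\hat\beta_b,\qquad \tilde\beta_{\max}=\max_j\tilde\beta_j .
\]

\item[Step 2] (Calibrated bootstrap) Compute\footnote{In \cite{source} the sum over $J_b$ is divided by $n_1$. This would rescale the bootstrap perturbation by $n_1/n_2$, and we take it to be a misprint, like the ``arg\,min'' of the log-likelihood.}
\[
\hat\Sigma_b=\frac1{n_2}\sum_{i\in J_b}g'(v_{ib}\T\hat\theta_b)\,v_{ib}v_{ib}\T,\qquad
\tilde\Gamma_n=\ave_b I_z\hat\Sigma_b^{-1}I_b .
\]
Let $\hat\nu_i=y_i-g(w_i\T\hat\theta_{\rm Lasso})$ be the logistic Lasso residuals. Draw multipliers $u_i$, independently of each other and of everything else, from a fixed law with mean $0$ and variance $1$. For $r\in(0,1/2)$, set
\[
\tilde\beta^*=\tilde\beta+\tilde\Gamma_n\frac1n\sum_{i=1}^nw_i\hat\nu_iu_i,\qquad
\tilde\beta^*_{\rm modified;max}=\max_j\big\{\tilde\beta_j^*+(1-n^{r-1/2})(\tilde\beta_{\max}-\tilde\beta_j)\big\}.
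\]
\end{description}
The two statistics to be compared are
\[
T_n=\sqrt n(\tilde\beta_{\max}-\beta_{\max}),\qquad
T_n^*=\sqrt n(\tilde\beta^*_{\rm modified;max}-\tilde\beta_{\max}).
\]
We write $\P^*$ and $\E^*$ for probability and expectation over the multipliers alone. The symbols $o_p$ and $O_p$ refer to the joint law of all the randomness.

\section{Theoretical justification}

\subsection{Theoretical investigation}

Assumptions 1--9 of \cite{source} are restated in Appendix~\ref{app:assumptions}. They involve the Hessians at the true parameter,
\[
\Sigma_b=\frac1{n_2}\sum_{i\in J_b}f_i\,v_{ib}v_{ib}\T,\qquad
\Gamma_b=I_z\Sigma_b^{-1}I_b,\qquad \bar\Gamma_n=\ave_b\Gamma_b,
\]
a $p_1\times p$ matrix $\eta_n$ that approximates $\bar\Gamma_n$, and
\[
\tilde\Sigma_n=\frac1n\sum_{i=1}^nf_i\,(\eta_nw_i)(\eta_nw_i)\T,\qquad
\eps_n=\frac{|M_0|(\log p)^{3/2+\delta}}{n}\quad(\delta>0).
\]
Here $\tilde\Sigma_n$ is the asymptotic covariance and $\eps_n$ is the assumed prediction error of the Lasso. It is understood that the refits exist and the $\Sigma_b$ are invertible with probability tending to one. Let $\F_n$ be the $\sigma$-field generated by the covariates and $\eta_n$.

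To state the rate condition, define the refitting errors and the largest leverage by
\[
\Delta_{ib}=v_{ib}\T\hat\theta_b-w_i\T\theta,\qquad
D_n=\max_b\max_{i\in J_b}|\Delta_{ib}|,\qquad
h_n=1\vee\max_b\max_{i\le n}v_{ib}\T\Sigma_b^{-1}v_{ib}.
\]

\begin{condR}
$\sqrt n\,D_n^2+h_n(D_n^2+\eps_n+n^{-1})=o_p(1)$.
\end{condR}

\begin{thm}\label{thm:main}
Let $p_1$ be fixed and $r\in(0,1/2)$. Under Assumptions 1--9 and Condition R,
\begin{equation}\label{eq:cond}
\sup_{c\in\R}\big|\P(T_n\le c\mid\F_n)-\P^*(T_n^*\le c)\big|=o_p(1).
\end{equation}
If $\tilde\Sigma_n-\Omega_n=o_p(1)$ for some nonrandom covariance matrices $\Omega_n$, then
\begin{equation}\label{eq:main}
\sup_{c\in\R}\big|\P(T_n\le c)-\P^*(T_n^*\le c)\big|=o_p(1).
\end{equation}
\end{thm}

Display \eqref{eq:main} is the conclusion of Theorem 1 of \cite{source}, whose proof handles $\tilde\Sigma_n$ as a nonrandom matrix. The $\Omega_n$ need not converge, and they always exist when $\eta_n$ is nonrandom (Remark~\ref{rem:nonrandom}).

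Condition R makes explicit two further steps of the original proof. First, that proof treats inverse Hessians as bounded, which gives $h_n=O(p_1+S)$ for models of size at most $S=o(n)$. It then discards a remainder of order $\eps_n\sqrt{S\log p}$, in which $\eps_n$ should be $\sqrt{\eps_n}$ because Assumption 7 bounds a mean square. These tacit requirements already imply $h_n(\eps_n+n^{-1})\to0$. Second, it replaces the intermediate weights of a Taylor expansion by $f_i$, and the terms in $D_n$ justify such changes of weights. Condition R holds in the usual sparse regime, as we verify in Appendix~\ref{app:rate}.

\begin{prop}\label{prop:rate}
Suppose that Assumptions 1 and 2 hold and that, with probability tending to one, $M_0\subset\hat M_b$ and $\lambda_{\min}(\Sigma_b)\ge\kappa$ for all $b$, where $\kappa>0$ is a constant. If $m=p_1+S$ satisfies $m\log(nB_1)=o(\sqrt n)$ and $m\eps_n\to0$, then the refits exist with probability tending to one and Condition R holds.
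\end{prop}

\subsection{Two counterexamples}

In both examples $p_1=p_2=1$, $n_1=n_2=n/2$, $B_1=n$, and the multipliers are standard normal. The variable $z$ is uniform on $\{-1,1\}$, and $x=z\xi$ with $\xi$ independent of $z$. The claims are proved in Appendix~\ref{app:examples}.

\begin{example}[Quadratic refitting bias]\label{ex:curv}
Let $\beta=1$, $\gamma=n^{-1/4}$ and $\P(\xi=\pm1)\propto1/g'(1\pm\gamma)$, and let the selector always drop $x$. Assumptions 1--9 hold with a nonrandom $\eta_n$. Every term of Condition R vanishes except that $\sqrt nD_n^2\to1$ in probability. Both \eqref{eq:cond} and \eqref{eq:main} fail.
\end{example}

\begin{example}[Random asymptotic variance]\label{ex:random}
Let $\beta=\gamma=0$, let $\xi$ be uniform on $\{0,1,2\}$, and let the selector keep $x$ exactly when $\sum_{i\notin J_b}z_i>0$. Assumptions 1--9 and Condition R hold, but \eqref{eq:main} fails.
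\end{example}

Thus $o_p(1)$ cannot be relaxed to $O_p(1)$ in Condition R, and the hypothesis on $\tilde\Sigma_n$ cannot be omitted from the second part of Theorem~\ref{thm:main}. We do not claim that each leverage term in Condition R is necessary.

\section{Discussion}

The proof gives slightly more than the theorem states. It does not use the invertibility of $\tilde\Sigma_n$. It also applies unchanged when $r$ is chosen from the data within a fixed compact subset of $(0,1/2)$, which covers the cross-validation over a finite grid used in \cite{source}.

The two corrections differ in practical weight. A random covariance is harmless for confidence bounds, since the conditional approximation already gives exact asymptotic coverage (Corollary~\ref{cor:cover}). The quadratic bias of Example~\ref{ex:curv} does distort coverage. In a logistic model, an omitted covariate can matter even when its linear under-fitting bias is negligible. Neither example bears on the data analysis in \cite{source}.

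\appendix
\part*{Appendix}

\section{Theoretical investigation of the calibrated bootstrap}

\subsection{Assumptions}\label{app:assumptions}

The numbering is that of Section C.1 of \cite{source}.

\begin{assumption}
The covariates have mean zero, and $\|w_i\|_\infty\le C$.
\end{assumption}

\begin{assumption}
The ratio $n_2/n$ is a constant in $(0,1)$, and $\max_b|\hat M_b|\le S=o(n)$.
\end{assumption}

\begin{assumption}
$\sqrt n\,\ave_b\Gamma_b\big(n_2^{-1}\sum_{i\in J_b}w_i\nu_i-n^{-1}\sum_{i=1}^nw_i\nu_i\big)=o_p(1)$.
\end{assumption}

\begin{assumption}
The matrix $\eta_n$ is independent of $(\nu_i)_{i\le n}$ given the covariates, its largest absolute entry is $O_p(1)$, and each row of $\bar\Gamma_n-\eta_n$ has $\ell_1$ norm $o_p(1/\sqrt{\log p})$.
\end{assumption}

\begin{assumption}
$\sqrt n\,\ave_b\Gamma_b\,n_2^{-1}\sum_{i\in J_b}f_iw_ix_i\T\gamma=o_p(1)$.
\end{assumption}

\begin{assumption}
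The function $g$ has a bounded continuous derivative (which is automatic).
\end{assumption}

\begin{assumption}
$n^{-1}\sum_{i=1}^n(\hat\nu_i-\nu_i)^2=O_p(\eps_n)$.
\end{assumption}

\begin{assumption}
With probability tending to one, $\tilde\Sigma_n$ is invertible and its diagonal entries lie in a fixed interval $[L,U]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}
There is a constant $\tilde L>0$ with $\beta_{\max}-\beta_j\ge\tilde L$ for all $j\notin H$.
\end{assumption}

We record how these correspond to the printed versions.
\begin{itemize}
\item The original identifies $\ave_b$ with the expectation over a random split. Our proof is valid for either average. Dividing the Hessians by $n_2$ absorbs the split ratio that appears there.
\item The printed Assumption 3 subtracts two identical conditional expectations. We state the form that its proof uses, namely that the term called $R_{n1,2}$ is negligible.
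\item Independence in Assumption 4 is read conditionally on the covariates, on which the law of $\nu_i$ depends. The expectation in Assumption 7 is read as a sample mean, which is how it is used.
\item Assumption 5 is the printed projection formula, rewritten by the Frisch--Waugh identity, with $\gamma$ in place of a misprinted $\beta$.
\item We omit a scalar factor $\sigma_\nu$ from $\tilde\Sigma_n$, since $f_i$ is already the variance of $\nu_i$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:proof}

We use two classical results on independent centered summands $X_i$. Hoeffding's inequality states that $\P(|n^{-1/2}\sum_iX_i|>t)\le2e^{-t^2/(2C^2)}$ if $|X_i|\le C$. The Lindeberg--Feller theorem \cite[Proposition 2.27]{vdV} states, for a triangular array in fixed dimension, that $\sum_iX_i\leadsto N(0,V)$ if $\sum_i\operatorname{Cov}X_i\to V$ and $\sum_i\E[\|X_i\|^2;\|X_i\|>t]\to0$ for all $t>0$.

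\begin{proof}
Put $Z=\sqrt n(\tilde\beta-\beta)$, $Z^*=\sqrt n(\tilde\beta^*-\tilde\beta)$ and $\psi_i=\eta_nw_i$.

\subsubsection*{Step 1. Linearization}

We show that
\begin{equation}\label{eq:linear}
Z=\frac1{\sqrt n}\sum_{i=1}^n\psi_i\nu_i+o_p(1),\qquad
Z^*=\frac1{\sqrt n}\sum_{i=1}^n\psi_i\nu_iu_i+o_p(1).
\end{equation}
Fix $j\le p_1$, and let $\phi_{ib}=(\Gamma_bw_i)_j=e_j\T\Sigma_b^{-1}v_{ib}$ and $\tau_b=(e_j\T\Sigma_b^{-1}e_j)^{1/2}$. Since $\tau_b^2=(\Gamma_b)_{jj}$, Assumption 4 gives $\ave_b\tau_b=O_p(1)$. By the definition of $\Sigma_b$ and Cauchy--Schwarz,
\begin{equation}\label{eq:phi}
\frac1{n_2}\sum_{i\in J_b}f_i\phi_{ib}^2=\tau_b^2,\qquad \max_{i\le n}|\phi_{ib}|\le\tau_b\sqrt{h_n}.
\end{equation}
Because $|(\log g')'|=|1-2g|\le1$, we have $e^{-|t|}\le g'(a+t)/g'(a)\le e^{|t|}$. By Condition R we may work on the event $D_n\le1$. As $e^{|t|}-1\le2|t|$ for $|t|\le1$, the remainder $R_{ib}=\int_0^{\Delta_{ib}}\{g'(w_i\T\theta+t)-f_i\}\,dt$ and the fitted Hessian satisfy
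\begin{equation}\label{eq:sc}
|R_{ib}|\le f_i\Delta_{ib}^2\quad(i\in J_b),\qquad e^{-D_n}\Sigma_b\preceq\hat\Sigma_b\preceq e^{D_n}\Sigma_b .
\end{equation}

The likelihood equation is $\sum_{i\in J_b}v_{ib}(\nu_i-f_i\Delta_{ib}-R_{ib})=0$. Substitute $\Delta_{ib}=v_{ib}\T(\hat\theta_b-I_z\T\beta)-x_i\T\gamma$ and multiply by $I_z\Sigma_b^{-1}/n_2$ to obtain
\begin{equation}\label{eq:exact}
\hat\beta_b-\beta=\frac1{n_2}\sum_{i\in J_b}\Gamma_bw_i\,(\nu_i+f_ix_i\T\gamma-R_{ib}).
\end{equation}
Average over $b$ and multiply by $\sqrt n$. By \eqref{eq:phi}, \eqref{eq:sc} and Cauchy--Schwarz, the term in $R_{ib}$ contributes at most $\sqrt nD_n^2\ave_b\tau_b=o_p(1)$ to coordinate $j$. Assumptions 3 and 5 then give $Z=\bar\Gamma_nn^{-1/2}\sum_iw_i\nu_i+o_p(1)$. Hoeffding's inequality and a union bound give $\|n^{-1/2}\sum_iw_i\nu_i\|_\infty=O_p(\sqrt{\log p})$, so Assumption 4 lets us replace $\bar\Gamma_n$ by $\eta_n$. This proves the first half of \eqref{eq:linear}.

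By \eqref{eq:sc}, the matrix $\Sigma_b^{1/2}(\hat\Sigma_b^{-1}-\Sigma_b^{-1})\Sigma_b^{1/2}$ has operator norm at most $2D_n$. Hence $|e_j\T\hat\Sigma_b^{-1}v_{ib}-\phi_{ib}|\le2D_n\tau_b\sqrt{h_n}$ for all $i\le n$. Average this bound and the bound in \eqref{eq:phi} over $b$. Since $\max_i\|\bar\Gamma_nw_i-\psi_i\|=o_p(1)$ by Assumptions 1 and 4, we get
\begin{equation}\label{eq:sup}
\max_i\|\tilde\Gamma_nw_i-\psi_i\|=o_p(1),\qquad \max_i\|\psi_i\|^2=h_n\,O_p(1).
\end{equation}
The second half of \eqref{eq:linear} follows, because $|\hat\nu_i|\le1$, Assumption 7 and Condition R give
\[
\E^*\Big\|Z^*-\frac1{\sqrt n}\sum_i\psi_i\nu_iu_i\Big\|^2
=\frac1n\sum_i\big\|(\tilde\Gamma_nw_i-\psi_i)\hat\nu_i+\psi_i(\hat\nu_i-\nu_i)\big\|^2
\le o_p(1)+h_n\eps_nO_p(1)=o_p(1).
\]

\subsubsection*{Step 2. Reduction to the most vulnerable subgroups}

Both sums in \eqref{eq:linear} have second moment $\tr\tilde\Sigma_n$ given $\F_n$, so $Z$ and $Z^*$ are $O_p(1)$. With $d_j=\beta_{\max}-\beta_j$ and $\tilde d_j=\tilde\beta_{\max}-\tilde\beta_j$, the definitions give
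\[
T_n=\max_j(Z_j-\sqrt n\,d_j),\qquad T_n^*=\max_j(Z_j^*-n^r\tilde d_j),\qquad
n^r|\tilde d_j-d_j|\le2n^{r-1/2}\|Z\|_\infty=o_p(1).
\]
In each maximum, the subtracted term tends in probability to $0$ for $j\in H$ and, by Assumption 9, to $\infty$ for $j\notin H$. Therefore
\begin{equation}\label{eq:H}
T_n=\max_{j\in H}Z_j+o_p(1),\qquad T_n^*=\max_{j\in H}Z_j^*+o_p(1).
\end{equation}

\subsubsection*{Step 3. One central limit theorem}

Let $\Omega_n$ be any $\F_n$-measurable covariance matrix with $\tilde\Sigma_n-\Omega_n=o_p(1)$. Let $G_n$ be the distribution function of $\max_{j\in H}N_j$ for $N\sim N(0,\Omega_n)$, and let $F_n^*(c)=\P^*(T_n^*\le c)$. We claim that
\begin{equation}\label{eq:K}
K_n:=\sup_c|\P(T_n\le c\mid\F_n)-G_n(c)|+\sup_c|F_n^*(c)-G_n(c)|\quad\text{satisfies}\quad\E K_n\to0 .
\end{equation}
The choice $\Omega_n=\tilde\Sigma_n$ gives \eqref{eq:cond}. If $\Omega_n$ is nonrandom, then $\sup_c|\P(T_n\le c)-G_n(c)|\le\E K_n$, which gives \eqref{eq:main}.

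Let $T_n^{**}$ be a second replicate, built from new multipliers $u_i'$, and put
\[
X_i=n^{-1/2}\nu_i\,(\psi_i,\ u_i\psi_i,\ u_i'\psi_i)\in\R^{3p_1}.
\]
By \eqref{eq:linear} and \eqref{eq:H}, the triple $(T_n,T_n^*,T_n^{**})$ consists of the maxima over $H$ of the three blocks of $\sum_iX_i$, up to an error $\rho_n=o_p(1)$. By \eqref{eq:sup} and Condition R, $a_n:=\max_i\|\psi_i\|^2/n=o_p(1)$.

Suppose \eqref{eq:K} fails. As $K_n\le2$, there are $\alpha>0$ and a subsequence along which $\E(K_n\mid\F_n)\ge\alpha$ with probability bounded away from zero. For these $n$ we can therefore fix values of the covariates and $\eta_n$ at which this inequality and the bounds of Assumption 8 hold, while
\[
a_n+\|\tilde\Sigma_n-\Omega_n\|+\E(1\wedge\|\rho_n\|\mid\F_n)\to0 .
\]
Condition on these values from now on. Along a further subsequence, $H$ is constant and $\tilde\Sigma_n$ and $\Omega_n$ converge to a matrix $\Omega$ with $\Omega_{jj}\ge L$.

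The $X_i$ are now independent and centered, and $\sum_i\operatorname{Cov}X_i=\operatorname{diag}(\tilde\Sigma_n,\tilde\Sigma_n,\tilde\Sigma_n)$. With $Y=1+u_1^2+u_1'^2$,
\[
\sum_i\E\big[\|X_i\|^2;\|X_i\|>t\big]\le\tr(\tilde\Sigma_n)\,\E[Y;\,a_nY>t^2]\to0 .
\]
By the Lindeberg--Feller theorem, $(T_n,T_n^*,T_n^{**})$ converges in law to three independent copies of $\max_{j\in H}N_j$, where $N\sim N(0,\Omega)$. Their distribution function $G$ is continuous, since no $N_j$ has an atom. So for every $c$ we have $\P(T_n\le c)\to G(c)$, $G_n(c)\to G(c)$, and
\[
\E F_n^*(c)=\P(T_n^*\le c)\to G(c),\qquad
\E\big[F_n^*(c)^2\big]=\P(T_n^*\le c,\,T_n^{**}\le c)\to G(c)^2 .
\]
Hence $F_n^*(c)\to G(c)$ in probability. These convergences are uniform in $c$: if $G(c_l)=l/k$ for $0<l<k$, any distribution function $F$ satisfies $\sup|F-G|\le\max_l|F(c_l)-G(c_l)|+1/k$. Thus $K_n\to0$ in probability, and so in mean, under the conditional law. This contradicts $\E(K_n\mid\F_n)\ge\alpha$.
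\end{proof}

\subsection{Consequences of the proof}

\begin{coro}[Exact coverage]\label{cor:cover}
Let $q_n^*$ be the $(1-\alpha)$-quantile of $F_n^*$, where $0<\alpha<1$. Under Assumptions 1--9 and Condition R, $\P(\beta_{\max}\ge\tilde\beta_{\max}-q_n^*/\sqrt n)\to1-\alpha$.
\end{coro}

\begin{proof}
Take $\Omega_n=\tilde\Sigma_n$ in \eqref{eq:K}. Since $G_n$ is $\F_n$-measurable and is continuous with probability tending to one, $G_n(T_n)$ is asymptotically uniform on $(0,1)$. Both $F_n^*(T_n)$ and $F_n^*(T_n-)$ equal $G_n(T_n)+o_p(1)$. Finally, $\{F_n^*(T_n)<1-\alpha\}\subset\{T_n\le q_n^*\}\subset\{F_n^*(T_n-)\le1-\alpha\}$.
\end{proof}

\begin{remark}[Nonrandom $\eta_n$]\label{rem:nonrandom}
In this case an entry of $\tilde\Sigma_n$ is a sum $\sum_iA_i$ of independent terms, with $\sum_iA_i^2\le a_n\tr\tilde\Sigma_n=o_p(1)$. For an independent copy $\tilde\Sigma_n'$, attaching independent random signs to the terms of $\sum_i(A_i-A_i')$ does not change its law. The variance over the signs is $\sum_i(A_i-A_i')^2=o_p(1)$, so $\E(1\wedge\|\tilde\Sigma_n-\tilde\Sigma_n'\|)\to0$. By Fubini's theorem, the same holds with some fixed values $\Omega_n$ in place of $\tilde\Sigma_n'$. Hence \eqref{eq:main} holds.
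\end{remark}

\begin{remark}[Another reading of the assumptions]
One could instead impose Assumptions 3--5 with the mean-value weights $\int_0^1g'(w_i\T\theta+t\Delta_{ib})\,dt$ in place of $f_i$, and require the approximation in Assumption 4 for $\tilde\Gamma_n$ as well. Then \eqref{eq:exact} holds with $R_{ib}=0$, and the first part of \eqref{eq:sup} is immediate. The same proof gives Theorem~\ref{thm:main} with Condition R reduced to $(\eps_n+n^{-1})\max_i\|\eta_nw_i\|^2=o_p(1)$.
\end{remark}

\section{Verification of the rate condition}\label{app:rate}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Let $h=1\vee C^2m/\kappa$, so that $h_n\le h$ with probability tending to one. For a split with $\lambda_{\min}(\Sigma_b)\ge\kappa$ and $i,k\in J_b$, put $P_{ik}=v_{ib}\T\Sigma_b^{-1}v_{kb}/n_2$. Both $|P_{ik}|$ and $\sum_kf_kP_{ik}^2=P_{ii}$ are at most $h/n_2$. Given the covariates, $J_b$ and $\hat M_b$, the $\nu_k$ with $k\in J_b$ remain independent and centered. Bernstein's inequality bounds the conditional probability of $|\sum_kP_{ik}\nu_k|>t$ by $2\exp\{-n_2t^2/(2h(1+t/3))\}$. A union bound gives
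\[
\ell:=\max_b\max_{i\in J_b}\Big|\sum_kP_{ik}\nu_k\Big|=O_p\big(\sqrt{m\log(nB_1)/n}\big)=o_p(n^{-1/4}).
\]
Since $h=o(\sqrt n)$, we may assume $4\ell\sqrt h\le1$.

When $M_0\subset\hat M_b$, the vector $I_b\theta+t$ solves the likelihood equation exactly when
\[
t=\Psi(t):=\Sigma_b^{-1}\frac1{n_2}\sum_{k\in J_b}v_{kb}\{\nu_k-R_k(t)\},
\]
where $R_k(t)$ is the remainder of Step 1 with $v_{kb}\T t$ in place of $\Delta_{kb}$. On the compact convex set $\{t:\max_{i\in J_b}|v_{ib}\T t|\le2\ell\}$, the remainder bound in \eqref{eq:sc} and Cauchy--Schwarz give
\[
|v_{ib}\T\Psi(t)|\le\ell+4\ell^2\sum_kf_k|P_{ik}|\le\ell+4\ell^2\sqrt h\le2\ell .
\]
The continuous map $\Psi$ sends this set into itself, so it has a fixed point there by Brouwer's theorem. By strict concavity, that point gives the unique refit. Thus $D_n\le2\ell=o_p(n^{-1/4})$, and Condition R follows from $h=o(\sqrt n)$ and $h\eps_n\to0$.
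\end{proof}

\section{Verification of the counterexamples}\label{app:examples}

In both examples Assumptions 1, 2, 6 and 9 are immediate. The $\Gamma_b$ depend only on the covariates and the splits, and we shall see that $\max_b\|\Gamma_b\|=O_p(1)$. This implies Assumption 3. Indeed, let $\sigma_{ib}=1$ for $i\in J_b$ and $\sigma_{ib}=-1$ otherwise. The quantity in that assumption is $\ave_b\Gamma_bn^{-1/2}\sum_i\sigma_{ib}w_i\nu_i$. Given the covariates and the splits, its second moment is at most
\[
\max_b\|\Gamma_b\|^2\,\ave_{b,b'}\Big\|\frac1n\sum_i\sigma_{ib}\sigma_{ib'}f_iw_iw_i\T\Big\|=O_p(B_1^{-1}+n^{-1/2}),
\]
because for two independent splits each entry of the inner matrix has mean $0$ and variance $O(1/n)$.

\subsection{Example \ref{ex:curv}}

Here $f_i=g'(1+\gamma\xi_i)$, and the law of $\xi$ gives
\[
\E(f_i\xi_i)=0,\qquad \E\xi_i=-\gamma\,g''(1)/g'(1)+O(\gamma^3).
\]
For every split, $\Gamma_b=\eta_n+O(\gamma)$ with $\eta_n=(1/g'(1),0)$. This gives Assumptions 4 and 8 and $h_n=O(1)$. The quantity in Assumption 5 is at most a constant times $\gamma\sqrt n\ave_b|n_2^{-1}\sum_{i\in J_b}f_i\xi_i|=O_p(\gamma)$. These checks are equally valid for the average over all splits.

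Give the Lasso the penalty $n^{-1/2}\|\cdot\|_1$. With probability tending to one, the average negative log-likelihood is uniformly strongly convex on the unit ball about $\theta$, and its gradient at $\theta$ is $O_p(n^{-1/2})$. The Lasso error is therefore $O_p(n^{-1/2})$, which gives Assumption 7.

Let $y_i^\circ=y_i$ if $z_i=1$ and $y_i^\circ=1-y_i$ otherwise. These are independent Bernoulli variables with mean
\[
\pi_n=\E g(1+\gamma\xi)=g(1)-\tfrac12g''(1)\,n^{-1/2}+O(n^{-3/4}).
\]
The refit is $\hat\beta_b=g^{-1}(\bar y_b^\circ)$, where $\bar y_b^\circ$ is their mean over $J_b$. Hoeffding's inequality gives $\max_b|\bar y_b^\circ-\pi_n|=O_p(\sqrt{\log n/n})$. Hence $D_n=n^{-1/4}(1+o_p(1))$, and
\[
T_n=\sqrt n\,\{\ave_b\bar y_b^\circ-g(1)\}/g'(1)+o_p(1).
\]
Given the data, $\ave_b\bar y_b^\circ$ has mean $n^{-1}\sum_iy_i^\circ$ and variance $O(n^{-2})$. It follows that
\[
T_n\leadsto N\big(\mu,1/g'(1)\big),\qquad \mu=-\frac{g''(1)}{2g'(1)}=g(1)-\frac12>0 .
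\]
So $\P(T_n\le0)$ has a limit below $1/2$. But $T_n^*=Z^*$ is a centered normal variable under $\P^*$, so $\P^*(T_n^*\le0)=1/2$. Thus \eqref{eq:main} fails, and taking expectations shows that \eqref{eq:cond} fails too.

Extending Assumption 7 to the refits would not exclude this example. Replace $x$ by $n$ identical copies, of which $\lceil\sqrt n\rceil$ share the coefficient $\gamma$ equally. The fitted values and the statistics are unchanged, and the assumptions still hold. Now $\eps_n\to0$ and $\eps_n\ge n^{-1/2}$, so $D_n^2=O_p(\eps_n)$.

\subsection{Example \ref{ex:random}}

Here $f_i=1/4$, the $\nu_i$ are independent of the covariates and the splits, and Assumption 5 is trivial. With the penalty $\|\cdot\|_1$ the Lasso returns $0=\theta$, so Assumption 7 holds. By Hoeffding's inequality, uniformly in $b$, we have $\Sigma_b=1/4$ and $\Gamma_b=(4,0)$ when $x$ is dropped, and
\[
\Sigma_b=\frac14\begin{pmatrix}1&1\\1&5/3\end{pmatrix}+o_p(1),\qquad\Gamma_b=(10,-6)+o_p(1)
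\]
when $x$ is kept. Thus $\eta_n=\bar\Gamma_n$ satisfies Assumption 4, and Proposition~\ref{prop:rate} gives Condition R. If $Q_n$ is the fraction of splits that keep $x$, then $\eta_n=(4+6Q_n,-6Q_n)+o_p(1)$ and $\tilde\Sigma_n=4+6Q_n^2+o_p(1)$, which gives Assumption 8. By \eqref{eq:K}, with $\Phi$ the standard normal distribution function,
\[
\P^*(T_n^*\le1)=\Phi\big((4+6Q_n^2)^{-1/2}\big)+o_p(1).
\]
If \eqref{eq:main} held, $Q_n$ would be within $o_p(1)$ of a nonrandom sequence, and $\operatorname{Var}Q_n$ would tend to $0$. However, two independent selection halves share $n/4+o_p(n)$ observations. Their standardized sums of $z_i$ are therefore asymptotically bivariate normal with correlation $1/2$. Hence $\E Q_n\to1/2$ and $\E Q_n^2\to1/4+\arcsin(1/2)/(2\pi)=1/3$. So $\operatorname{Var}Q_n\to1/12$, and \eqref{eq:main} fails.

\end{document}
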